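# Admissible ridgelet functions for independent light-tailed biases: rigidity and elliptic exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda et al. (2018) describe the global minimizer of regularized shallow network training through a ridgelet function ρ that is *admissible*: its cross kernel with the activation σ is positive definite. They obtain infinitely many admissible ρ by giving the bias the Lebesgue measure, which excludes tanh and ReLU. We determine how much of this freedom survives when the bias has a probability law. We assume that the bias has an exponential moment and is independent of the weights, that the weights are symmetric and satisfy moment conditions, and that σ and ρ approach polynomials exponentially fast at ±∞.

For continuous functions and a fixed non-polynomial σ, the symmetric cross kernels then span at most two dimensions modulo constants. If the bias has no center of symmetry, some pair that is linearly independent modulo polynomials has a symmetric kernel exactly when a generating function of the odd cumulants solves an elliptic differential equation. The solutions form a three-parameter family that includes those of the exponential and the asymmetric discrete Gaussian laws. Each yields admissible pairs after symmetric noise is added to the bias. ReLU belongs to no such pair, and we list those that contain tanh.

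## 1 INTRODUCTION

Ridgelet analysis uses two functions. The activation σ synthesizes a network, and the ridgelet function ρ analyzes the target. Much of its flexibility comes from the freedom to choose ρ. Sonoda et al. (2018), cited below as [S18], carried this freedom into the study of global minimizers. Their examples with ρ ≠ σ, however, rely on translation invariance of the bias, and no probability law is translation invariant.

One might expect that only obvious choices of ρ remain for a random bias. Yet if σ = tanh and the bias is exponentially distributed, then ρ = (2 tanh − 1) sech² is admissible (§2). In this paper we prove that rigidity is the rule, and that this example is a degenerate member of a family of exceptions governed by elliptic functions.

### 1.1 Integral Representation and Admissible Triplets

Let λ be a measure on $\mathbb R^m\times\mathbb R$, and write $\sigma_x(a,b)=\sigma(a\cdot x-b)$. The network with coefficient function $\gamma\in L^2(\lambda)$ is $S[\gamma](x)=\int\gamma\,\sigma_x\,d\lambda$. For real functions σ and ρ with $\sigma_x,\rho_x\in L^2(\lambda)$, the cross kernel is

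$$k^{\sigma\rho}(x,y)=\int\sigma(a\cdot x-b)\,\rho(a\cdot y-b)\,d\lambda(a,b),\qquad x,y\in\mathbb R^m. \tag{1}$$

Following [S18], the triplet $(\sigma,\rho,\lambda)$ is *admissible* if (1) is a positive definite kernel. Its reproducing kernel Hilbert space $H^{\sigma\rho}$ is the space of targets in that theory. An admissible kernel must be symmetric, and all of our obstructions come from symmetry alone.

### 1.2 Separable Base Measures

In §4 of [S18], the base measure is $d\mu(a)\,db$. A function $\sigma\in L^1\cap L^2$ then has infinitely many admissible partners, but tanh and ReLU violate $\sigma_x\in L^2(\lambda)$. We study the direct remedy

$$\lambda=\mu\otimes\nu,$$

where ν is a probability measure. The usual Gaussian and uniform initializations have this form. We call ν *skew* if it is not symmetric about any point.

### 1.3 Main Result

The hypotheses are given in §3.1. Briefly, μ is symmetric with suitable moments, ν has an exponential moment, and σ and ρ are asymptotically polynomial. Let $\kappa_j$ be the cumulants of ν, and put

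$$w(s)=2\sum_{j\ge1}\frac{\kappa_{2j+1}}{(2j)!}\,s^{2j}=\kappa_3s^2+\frac{\kappa_5}{12}s^4+\cdots. \tag{2}$$

For skew ν, we prove that some pair σ, ρ, linearly independent modulo polynomials, has a symmetric kernel **if and only if**

$$(w')^2=w^4+Aw^3+Bw^2+4\kappa_3w \tag{3}$$

for real constants $A,B$ (Theorem 3.3). In that case $\kappa_3,\kappa_5,\kappa_7$ determine all higher odd cumulants. Every choice of these three numbers with $\kappa_3\neq0$ occurs for an admissible triplet of this kind.

For any ν under our hypotheses, a continuous non-polynomial σ has at most a two-dimensional space of symmetric cross kernels with continuous partners, modulo constants (Theorem 3.6). Thus the abundance of admissible kernels in [S18] does not extend to these base measures.

### 1.4 Related Works

Admissibility for the Lebesgue base measure goes back to Murata (1996) and Candès (1998), and Sonoda and Murata (2017) extended it to unbounded activations. The closest result on the kernel (1) is the sufficient condition in Theorem 4.3 of [S18]. We know of no earlier classification for probability laws of the bias.

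Invariance can be restored by changing the model. Periodic activations permit a uniform bias on a circle, as in Sonoda et al. (2021) and in the asymmetric random features of Schellekens and Jacques (2022). Inputs of constant norm with Gaussian weights give kernels that depend only on $x\cdot y$ (Daniely et al., 2016). Cross kernels without such invariance arise in surrogate gradient learning, where they are in general not symmetric (Eilers et al., 2024).

We reduce the problem to a functional equation of addition type. Its general analytic solution was found by Braden and Buchstaber (1997), extending Bruschi and Calogero (1990). The elliptic nature of the solutions and the method of expanding in one variable belong to that literature, although we prove the case we need in full. What is new here is the reduction, the resulting classification of biases and activations, and the realization of every solution by a probability law with a positive definite kernel.

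## 2 MOTIVATING EXAMPLE

### 2.1 An Admissible Partner of tanh

Let σ = tanh and $\rho=-\sigma'-\sigma''=(2\tanh-1)\operatorname{sech}^2$. Since $\rho(v-b)e^{-b}=\partial_b[\sigma'(v-b)e^{-b}]$, integration by parts gives

$$\int_0^\infty\sigma(u-b)\rho(v-b)e^{-b}\,db=-\sigma(u)\sigma'(v)+\int_0^\infty\sigma'(u-b)\sigma'(v-b)e^{-b}\,db .$$

Let the bias be $b_1+b_2$, where $b_1$ is standard exponential, $a$ and $b_2$ are symmetric, and the three are independent. Put $u=a\cdot x-b_2$ and $v=a\cdot y-b_2$. The boundary term is odd in $(a,b_2)$, so its expectation vanishes. Therefore

$$k^{\sigma\rho}=k^{\sigma'\sigma'}, \tag{4}$$

and the triplet is admissible.

### 2.2 Its Hypothesis Space

The space obtained in this way can leave $H^{\sigma\sigma}$. Take $m=1$, $a=\pm1$ and $b_2=0$. By (4), $H^{\sigma\rho}$ contains $\int_0^1\sigma'(x-b)\,db=\sigma(x)-\sigma(x-1)$. Every element of $H^{\sigma\sigma}$ has the form $\sigma*g$ with $g\in L^1$. The Fourier transform of σ′ has no zeros, so equality would force $g=\delta_0-\delta_1$.

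Hence $H^{\sigma\rho}\not\subset H^{\sigma\sigma}$. In particular, the inclusion stated in Theorem 3.2 of [S18] needs an additional hypothesis.

## 3 THEORY

### 3.1 Assumptions and Notation

Throughout, $m\ge1$ and $\lambda=\mu\otimes\nu$, where:

- μ is a probability measure on $\mathbb R^m$ that is invariant under $a\mapsto-a$. It satisfies $\int|a|^p\,d\mu<\infty$ for every $p>0$ and for some $p<0$.
- ν is a probability measure on $\mathbb R$ with $\int e^{\varepsilon|b|}\,d\nu<\infty$ for some $\varepsilon>0$.

A real, locally bounded Borel function σ is *tame* if there are polynomials $\sigma_\pm$ and $\varepsilon>0$ such that $\sigma(z)-\sigma_\pm(z)=O(e^{-\varepsilon|z|})$ as $z\to\pm\infty$. It is *decaying* if $\sigma_\pm=0$. The Gaussian, tanh, logistic, step, ReLU, softplus, GELU and SiLU functions are tame.

**All activation and ridgelet functions below are tame.** Conclusions about them hold almost everywhere. A pair is *independent* if no nontrivial linear combination of its members is a polynomial.

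Put

$$N(s)=\int e^{sb}\,d\nu(b),\qquad M(s)=\frac{N(s)}{N(-s)} .$$

Then $w=M'/M-2\kappa_1$ near $0$, and ν is skew exactly when $w\not\equiv0$. Because $\partial_s\partial_t\log M(s+t)=w'(s+t)$, we have the following fact.

**(F)** If ν is skew, then $M(s+t)$ is not the product of a function of $s$ and a function of $t$.

Write $\sigma=\sigma_0+\sigma_+1_{z>0}+\sigma_-1_{z\le0}$ with $\sigma_0$ decaying, and define the two-sided Laplace transform

$$\hat\sigma(s)=\int e^{sz}\sigma_0(z)\,dz+\sum_{j\ge0}(\sigma_+-\sigma_-)^{(j)}(0)\,(-s)^{-j-1}.$$

It is meromorphic in a strip around the imaginary axis, is real on the real axis, and tends to $0$ as $s\to\pm i\infty$. For $q>\deg\sigma_\pm$, the function $(-s)^q\hat\sigma(s)$ is the Laplace transform of the exponentially decaying distribution $\sigma^{(q)}$. Hence the usual rules for reflection, translation and convolution apply, and $\hat\sigma\equiv0$ exactly when σ is a polynomial.

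A function of two variables is called *odd* if it changes sign when both variables do.

### 3.2 Reduction to a Functional Equation

The first step removes μ and the dimension from the problem.

**Lemma 3.1.** *For finitely many pairs $(\sigma_j,\rho_j)$, let*

$$T(u,v)=\sum_j\int\sigma_j(u-b)\rho_j(v-b)\,d\nu(b).$$

*If $\sum_jk^{\sigma_j\rho_j}\equiv0$, then $T$ is odd almost everywhere. The converse holds when the functions are continuous.*

See Appendix B.1 for the proof. Call a pair *compatible* if

$$T(u,v)=\int\big[\sigma(u-b)\rho(v-b)-\rho(u-b)\sigma(v-b)\big]\,d\nu(b) \tag{5}$$

is odd almost everywhere. This condition is linear in ρ. By the lemma, a pair with a symmetric kernel is compatible, and the converse holds for continuous pairs.

Write $g^\nu(s,v)=\int e^{sb}g(v-b)\,d\nu(b)$. Apply $\partial_u^q$ or $\partial_u^q\partial_v^q$ to (5), with $q$ large and even, and transform the differentiated variables. For a compatible pair we find that

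$$\hat\sigma(s)\rho^\nu(s,v)-\hat\rho(s)\sigma^\nu(s,v)\quad\text{is odd in }(s,v), \tag{6}$$

$$N(s+t)\big[\hat\sigma(s)\hat\rho(t)-\hat\rho(s)\hat\sigma(t)\big]\quad\text{is odd in }(s,t). \tag{7}$$

Here $s,t$ are small and nonzero, and (6) holds for almost every $v$. For decaying pairs no differentiation is needed, so (7) is equivalent to compatibility.

### 3.3 Symmetric Biases

If ν is symmetric about $b_0$, let $\sigma_{\rm e}$ and $\sigma_{\rm o}$ denote $\tfrac12[\sigma(z)\pm\sigma(-z-2b_0)]$, and similarly for ρ.

**Theorem 3.2.** *Let ν be symmetric about $b_0$. Then $k^{\sigma\rho}=k^{\sigma_{\rm e}\rho_{\rm e}}+k^{\sigma_{\rm o}\rho_{\rm o}}$. The pair is compatible if and only if $\sigma_{\rm e},\rho_{\rm e}$ are linearly dependent and $\sigma_{\rm o},\rho_{\rm o}$ are linearly dependent.*

The proof is in Appendix B.2. A symmetric bias therefore allows only a reweighting of the even and odd parts of $k^{\sigma\sigma}$.

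### 3.4 Skew Biases

Let $\nu_\delta$ be the convolution of ν with the Laplace density $\frac\delta2e^{-\delta|b|}$. It has the same odd cumulants as ν.

**Theorem 3.3 (Main Result).** *For skew ν, the following are equivalent.*

1. *Some independent pair has a symmetric kernel for $\mu\otimes\nu$.*
2. *Equation (3) holds near $0$ for some $A,B\in\mathbb R$.*
3. *For every sufficiently small $\delta>0$, some independent pair of smooth decaying functions is admissible for $\mu\otimes\nu_\delta$.*

*In this case $\kappa_3\ne0$, and every compatible independent pair satisfies*

$$\operatorname{span}\{\hat\sigma,\hat\rho\}=\frac EN\,\operatorname{span}\{1,r\},\qquad r=\frac12\Big(\frac{w'}w+w\Big), \tag{8}$$

*where $E\not\equiv0$ is meromorphic near $0$ and is even or odd. Conversely, under (3), every decaying pair of the form (8) is compatible.*

Positivity of ν places no further restriction on the solutions of (3).

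**Theorem 3.4.** *For all real $\kappa_3\neq0$, $\kappa_5$ and $\kappa_7$, there is a law ν with these cumulants for which some independent pair is admissible.*

Pairs that are not independent contribute almost nothing.

**Lemma 3.5.** *Let ν be skew and let σ be non-polynomial. If a nonzero polynomial is compatible with σ, then it is constant and $N\hat\sigma$ is odd.*

**Theorem 3.6.** *Let σ be continuous and non-polynomial. For every ν, the symmetric kernels $k^{\sigma\rho}$ with continuous ρ form a space of dimension at most two modulo constant kernels. If ν is skew and σ has a continuous partner with which it is compatible and independent, the dimension is exactly two.*

These three statements are proved in Appendices B.4–B.6.

### 3.5 Proof of Main Result

Centering ν and translating σ and ρ accordingly leaves the kernel, $w$, $N\hat\sigma$ and $N\hat\rho$ unchanged. We therefore assume $\kappa_1=0$, and write $\kappa=\kappa_3$.

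**1 ⇒ 2.** Take a compatible independent pair. Choose a real basis $f_0,f_1$ of $\operatorname{span}\{\hat\sigma,\hat\rho\}$ in which $f_1$ has strictly higher order at $0$. Then $r=f_0/f_1$ has a pole at $0$, of order $d\ge1$. By changing $f_0$, we make its leading Laurent coefficient $1$ and its constant term $0$.

By (7), the function $N(s+t)f_1(s)f_1(t)\,[r(t)-r(s)]$ is odd. Its lowest coefficient in $t$ is a nonzero multiple of $E(s):=N(s)f_1(s)$, so $E$ is even or odd. After division by $E(s)E(t)$, the oddness becomes

$$\frac{M(s+t)}{M(s)M(t)}\,\big[r(t)-r(s)\big]=r(-s)-r(-t). \tag{9}$$

Since $M(t)=1+\kappa t^3/3+O(t^5)$, the first factor is

$$1+wt+m_2t^2+(m_3-\kappa/3)t^3+O(t^4),$$

where $w=w(s)$ and

$$m_2=\tfrac12(w'+w^2),\qquad m_3=\tfrac16(w''+3ww'+w^3).$$

If $d\ge2$, the coefficient of $t^{1-d}$ in (9) shows that $w$ is constant, hence zero. This contradicts skewness. Thus $r(t)=t^{-1}+r_1t+r_2t^2+\cdots$. The coefficients of $t$ and $t^2$ in (9) give

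$$m_2-wr=0,\qquad m_3-\kappa/3-m_2r+r_1w+2r_2=0. \tag{10}$$

The first equation proves (8). Since $r$ has residue $1$, it also shows that $w$ has a double zero, so $\kappa\neq0$. The even part of $r$ is $w/2$, so $r_2=\kappa/2$. Multiplying the second equation by $12w$ now gives

$$2ww''-3(w')^2=w^4-12r_1w^2-8\kappa w .$$

Equivalently,

$$\big((w')^2/w^3\big)'=\big(w+12r_1w^{-1}+4\kappa w^{-2}\big)'.$$

Integration gives (3) with $B=12r_1$.

**2 ⇒ 1.** Differentiating (3) gives

$$w''=2w^3+\tfrac32Aw^2+Bw+2\kappa,\qquad w(0)=w'(0)=0. \tag{11}$$

If κ were zero, uniqueness would force $w\equiv0$. So $\kappa\neq0$, and $P=\kappa/w=s^{-2}+\cdots$ satisfies

$$(P')^2=4P^3+BP^2+A\kappa P+\kappa^2 .$$

Thus $\wp=P+B/12$ is a Weierstrass function, possibly degenerate. Let ϑ and $Z=\vartheta'/\vartheta$ be its sigma and zeta functions (Appendix A). The point $(B/12,-\kappa)$ lies on its cubic and is nonsingular because $\kappa\ne0$. It therefore equals $(\wp(c),\wp'(c))$ for some $c$, and

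$$w(s)=\frac{-\wp'(c)}{\wp(s)-\wp(c)}. \tag{12}$$

The logarithmic derivatives of (A.1) in $c$ and in $s$ give

$$w=Z(c+s)+Z(c-s)-2Z(c),\qquad \frac{w'}w=2Z(s)-Z(c+s)+Z(c-s).$$

Consequently, with $r$ defined by (8),

$$M(s)=e^{-2Z(c)s}\,\frac{\vartheta(c+s)}{\vartheta(c-s)},\qquad r(s)=Z(s)+Z(c-s)-Z(c).$$

Identity (A.2) at $(s,c-s,-t)$ yields

$$r(t)-r(s)=\frac{\vartheta(c)\,\vartheta(s-t)}{\vartheta(s)\vartheta(t)}\cdot\frac{\vartheta(c-s-t)}{\vartheta(c-s)\vartheta(c-t)} .$$

The first fraction is odd in $(s,t)$. Under $(s,t)\mapsto(-s,-t)$, the second is multiplied by $M(s+t)/(M(s)M(t))$. This proves (9). Reversing the derivation of (9), we obtain (7) for every pair of the form (8).

It remains to exhibit such a pair. Put $\check N(s)=N(-s)$ and $W=N\check Nw=N'\check N-N(\check N)'$. Then $W$ is even and $r=W'/(2W)-(\check N)'/\check N$. Set

$$f_1=W\check Ne^{s^2/2},\qquad f_0=rf_1=\big(\tfrac12W'\check N-W(\check N)'\big)e^{s^2/2}. \tag{13}$$

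Each is the transform of a Gaussian convolved with a real signed measure that has an exponential moment. Hence each is the transform of a smooth decaying function. These two functions are independent because $r$ is not constant. They have the form (8) because $Nf_1$ is even.

**3 ⇒ 2.** Apply the implication 1 ⇒ 2 to $\nu_\delta$, which has the same $w$.

**2 ⇒ 3.** This is proved in Appendix B.3. ∎

## 4 FURTHER INVESTIGATIONS ON STANDARD BIASES AND ACTIVATIONS

### 4.1 Examples of Bias Laws

Comparing coefficients in (11) gives

$$\kappa_5=B\kappa_3,\qquad\kappa_7=18A\kappa_3^2+B\kappa_5,\qquad\kappa_9=720\kappa_3^3+90A\kappa_3\kappa_5+B\kappa_7. \tag{14}$$

So a skew law can support an admissible independent pair only if $\kappa_3\ne0$ and

$$\kappa_3^2\kappa_9=6\kappa_3\kappa_5\kappa_7-5\kappa_5^3+720\kappa_3^5 .$$

Every Poisson law fails this test, as does every gamma law of shape other than $1$. The standard exponential law has $w=2s^2/(1-s^2)$ and $(w')^2=w(w+2)^3$. It is the rational case $\wp(s)=s^{-2}$.

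For a nondegenerate elliptic example, take the discrete Gaussian law $\nu(\{j\})\propto e^{-\alpha(j-j_0)^2}$ on $\mathbb Z$, with $\alpha>0$ and $2j_0\notin\mathbb Z$. Here $N$ is a translate of a Jacobi theta function, so it equals $\vartheta(c+s)$ times the exponential of a quadratic polynomial. Hence $w=Z(c+s)+Z(c-s)-2Z(c)$. This is (12), and it satisfies (3).

### 4.2 Examples of Activation Functions

Call σ a *rectifier* if $\sigma_-=0\ne\sigma_+$ and one of $\sigma(z)\pm\sigma(-z)$ is a polynomial. ReLU, softplus, GELU, SiLU, the logistic function and the step function are rectifiers. None of the exceptional laws helps them.

**Theorem 4.1.** *Let σ be a rectifier and let $k^{\sigma\rho}$ be symmetric. If ν is skew, then $\rho=\alpha\sigma$. If ν is symmetric about $b_0$, then $\rho(z)=\alpha\sigma(z)+\alpha'\sigma(-z-2b_0)$. Here α and α′ are real constants.*

For real θ, and for η real or purely imaginary, define

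$$\rho_{\eta,\theta}(z)=\frac{\sigma(z+\eta)-\sigma(z-\eta)}{2\eta}+\theta\,\frac{\sigma(z+\eta)-2\sigma(z)+\sigma(z-\eta)}{\eta^2}.$$

Expressions at $\eta=0$ are read as limits, so $\rho_{0,\theta}=\sigma'+\theta\sigma''$.

**Theorem 4.2.** *Let σ be $\tanh z$ or $e^{-z^2}$, let ν be skew, and let ρ be continuous and not a multiple of σ. Then $k^{\sigma\rho}$ is symmetric if and only if $\rho=\alpha\sigma+\alpha'\rho_{\eta,\theta}$, where*

$$N(2s)\Big(\cosh\eta s-2\theta\,\frac{\sinh\eta s}{\eta}\Big)\quad\text{is even in }s. \tag{15}$$

*For tanh, an imaginary η must satisfy $|\eta|<\pi/2$.*

Both theorems are proved in Appendix B.7. The example of §2 has $\eta=0$ and $\theta=1$. An unequal two-point law on $\{\pm\eta/2\}$ satisfies (15) with $\theta=\kappa_1$. Although tanh and the logistic function differ only by affine changes, they behave differently in this problem.

### 4.3 Consequence for the Global Minimizer

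Theorem 3.9 of [S18] gives a formula for the minimizer of $\|S[\gamma]-f\|_{H^{\sigma\rho}}^2+\beta\|\gamma\|_{L^2(\lambda)}^2$, where $\beta>0$. For $f=k^{\sigma\rho}(\cdot,y)$, the formula reads $\gamma=\rho_y/(1+\beta)$. It is correct for ρ = σ. For tanh it cannot be extended to a different ridgelet function, in the following sense.

**Corollary 4.3.** *Let σ = tanh, let ν have an everywhere positive density, and let ρ be admissible. If $\rho_y/(1+\beta)$ is the minimizer for some $y$, then ρ is a multiple of σ.*

*Proof.* Orthogonal projection onto the closed span of the $\sigma_x$ preserves $S[\gamma]$ and decreases the norm of any γ outside that span. So the minimizer lies in the span. Each $\sigma_x$ is odd in $(a,b)$, and λ has the same null sets as its reflection. Hence $\rho_y$ is odd, and so is ρ.

As both functions are odd, the kernel is unchanged when ν is replaced by its symmetrization about $0$. Theorem 3.2 now applies. ∎

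Taking a Gaussian $b_2$ in §2.1 thus gives an admissible triplet for which that formula is not the minimizer. This concerns the October 2018 version of [S18]. Its January 2019 revision uses a different formulation.

## 5 CONCLUSION

Under the assumptions of §3.1, replacing the Lebesgue measure of the bias by a probability law removes almost all freedom in the cross kernel. Modulo constants, at most one direction besides $k^{\sigma\sigma}$ remains. It comes either from a reflection symmetry of the bias or from an elliptic addition theorem, possibly degenerate.

### 5.1 Contributions

(a) The skew biases that allow an independent pair with a symmetric kernel are exactly those satisfying (3).

(b) Every nonzero solution of (3) of the form (2) is realized by an admissible triplet.

(c) For a continuous non-polynomial activation and continuous partners, the space of symmetric cross kernels has dimension at most two modulo constants, and this bound is attained.

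(d) The compatible partners of ReLU, the other rectifiers, tanh and the Gaussian are determined for every bias law in our class.

### 5.2 Discussions

Theorem 3.3 decides the existence of symmetric kernels for each skew ν. It decides the existence of positive definite ones only up to symmetric noise, and we have not classified positive definiteness for each individual ν.

The hypotheses exclude periodic functions, ridgelet functions with algebraic tails, heavy-tailed biases, and biases that depend on the weights. The proofs also use symmetry of the kernel along a whole line through the origin. Some condition on the inputs is necessary: on a centered sphere, every cross kernel with rotation invariant weights is symmetric.

## A Weierstrass Functions

We use the classical theory (Whittaker and Watson, 1927, Chapters XX–XXI), writing ϑ for the sigma function to avoid a clash with the activation. For arbitrary invariants $g_2,g_3$, the function ϑ is entire and odd, with $\vartheta'(0)=1$. With $Z=\vartheta'/\vartheta$, the function $\wp=-Z'$ is the unique solution of $(\wp')^2=4\wp^3-g_2\wp-g_3$ with a pole at $0$. The map $(\wp,\wp')$ reaches every nonsingular affine point of this cubic. Moreover,

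$$\wp(s)-\wp(c)=\frac{\vartheta(c+s)\vartheta(c-s)}{\vartheta(s)^2\vartheta(c)^2}, \tag{A.1}$$

$$Z(z_1)+Z(z_2)+Z(z_3)-Z(z_1+z_2+z_3)=\frac{\vartheta(z_1+z_2)\vartheta(z_2+z_3)\vartheta(z_3+z_1)}{\vartheta(z_1)\vartheta(z_2)\vartheta(z_3)\vartheta(z_1+z_2+z_3)}. \tag{A.2}$$

To check (A.2), note that both sides are elliptic in $z_1$, have the same simple poles and residues, and vanish at $z_1=-z_2$. Both identities extend to zero discriminant by continuity in $g_2,g_3$.

## B PROOFS

### B.1 Lemma 3.1

*Proof.* The sum of the kernels equals $\int T(a\cdot x,a\cdot y)\,d\mu(a)$. It vanishes if $T$ is continuous and odd, which proves the converse.

Suppose that the sum vanishes. Choose $0<p<1$ with $\int|a|^{-p}d\mu<\infty$. The average of $|a\cdot e|^{-p}$ over unit vectors $e$ is a finite multiple of $|a|^{-p}$. So for some $e$, the variable $\xi=|a\cdot e|$ satisfies $\mathbb E\,\xi^{-p}<\infty$.

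Fix $u,v\ne0$, and put $f(t)=T(tu,tv)+T(-tu,-tv)$. Taking $x=tue$ and $y=tve$ gives

$$\mathbb Ef(t\xi)=0\qquad(t>0).$$

The function $f$ is locally bounded on $[0,\infty)$ and equals a polynomial plus $O(e^{-\varepsilon t})$ for some $\varepsilon>0$. Indeed, on $|b|\le t\min(|u|,|v|)/2$ each factor can be replaced by its asymptotic polynomial, and the remaining $b$ contribute an exponentially small amount.

If this polynomial had leading term $ct^d\neq0$, dominated convergence would give $t^{-d}\mathbb Ef(t\xi)\to c\,\mathbb E\xi^d\ne0$. Hence $f$ decays exponentially. For $0<z<p$, Fubini's theorem gives

$$0=\int_0^\infty t^{z-1}\,\mathbb Ef(t\xi)\,dt=\mathbb E\xi^{-z}\int_0^\infty t^{z-1}f(t)\,dt .$$

Uniqueness of the Mellin transform shows that $f=0$ almost everywhere. Integration in polar coordinates completes the proof. ∎

### B.2 Theorem 3.2

*Proof.* Translate so that $b_0=0$. The mixed kernels vanish because their integrands are odd in $(a,b)$.

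Write $(f\wedge g)(u,v)=f(u)g(v)-g(u)f(v)$ and $\Omega=\sigma_{\rm e}\wedge\rho_{\rm e}+\sigma_{\rm o}\wedge\rho_{\rm o}$. For $T$ in (5),

$$T(u,v)+T(-u,-v)=2\int\Omega(u-b,v-b)\,d\nu(b).$$

Convolution with ν is injective on tame functions. Indeed, $\nu*g=0$ gives $N\hat g=0$, so $g$ is a polynomial, and convolution preserves the leading term of a polynomial. Applying this to $g(z)=\Omega(z,z+h)$ for almost every $h$, we see that compatibility is equivalent to $\Omega=0$.

The first summand of Ω is even in $u$ and the second is odd in $u$. So Ω vanishes exactly when both do. ∎

### B.3 Theorem 3.3, 2 ⇒ 3

**Lemma B.1.** *Let $w$ solve (11) with real $A,B$ and $\kappa\ne0$. Then $w$ extends to a bounded holomorphic function on a strip around the imaginary axis, and is real on that axis. For some real $L$, the function $\phi=1/(r+L)$ also extends boundedly and holomorphically to such a strip.*

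*Proof.* The solution is even, has real Taylor coefficients, and satisfies $(w')^2=wQ(w)$, where $Q(w)=w^3+Aw^2+Bw+4\kappa$. Thus $Y(t)=w(it)$ is real and $(Y')^2=-YQ(Y)$. It follows that $(Y,Y')$ stays in a compact set, so the solution continues along the whole imaginary axis.

The local existence theorem for (11) has a uniform radius on this compact set. It extends $w$ to a strip on which $w,w',w''$ are bounded.

Take $2L>1+\sup|Y|$. Then

$$\phi=\frac{2w}{w'+w(w+2L)}=\frac{2\,[\,w(w+2L)-w'\,]}{w(w+2L)^2-Q(w)} .$$

On the axis $YQ(Y)\le0$, so the last denominator has modulus $|Y|(Y+2L)^2+|Q(Y)|$. This is bounded away from zero because $Q(0)\neq0$. The denominator has a bounded derivative, so it stays away from zero on a narrower strip. ∎

*Proof of the implication.* With $f_1$ from (13), define smooth decaying functions σ and τ by

$$\hat\sigma=(r+L)f_1,\qquad\hat\tau=f_1=\phi\,\hat\sigma .$$

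Take δ smaller than their decay rates, than the half-width of the strip in Lemma B.1, and than an exponent for which ν has an exponential moment. The density of $\nu_\delta$ then lies between two positive multiples of $e^{-\delta|b|}$.

Passing to $\nu_\delta$ multiplies $N$ by the even function $\delta^2/(\delta^2-s^2)$. Hence (7) still holds, and $k^{\sigma\tau}$ is symmetric.

For real $c_i,u_i$, put $g(b)=\sum_ic_i\sigma(u_i-b)$ and $h(b)=\sum_ic_i\tau(u_i-b)$. Then $\hat h(s)=\phi(-s)\hat g(s)$. Let $g_\pm$ be the restrictions of $g$ to the two half-lines. By the Paley–Wiener theorem, $\hat h_\pm(s)=\phi(-s)\hat g_\pm(s)$ defines functions with $h=h_++h_-$. Plancherel's theorem on the lines $\operatorname{Re}s=\mp\delta/2$ gives

$$\int|h_\pm|^2e^{-\delta|b|}\,db\le\int|h_\pm|^2e^{\mp\delta b}\,db\le\|\phi\|_\infty^2\int|g_\pm|^2e^{-\delta|b|}\,db .$$

Thus $\|h\|_{L^2(\nu_\delta)}\le K\|g\|_{L^2(\nu_\delta)}$, with $K>0$ independent of the $c_i$ and $u_i$.

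Set $\rho=\sigma+\tau/K$. The pair is independent and its kernel is symmetric. With $u_i=a\cdot x_i$,

$$\sum_{i,j}c_ic_jk^{\sigma\rho}(x_i,x_j)=\int\langle g,\,g+h/K\rangle_{L^2(\nu_\delta)}\,d\mu(a)\ge0 .\qquad∎$$

### B.4 Theorem 3.4

*Proof.* Choose $A,B$ from the first two equations of (14), and let $w$ solve (11). By Lemma B.1, $\exp(\frac12\int_0^sw)$ has modulus one on the imaginary axis and is bounded on a strip. Fourier inversion and a contour shift show that

$$\hat n(s)=\exp\Big(\frac{s^2}2+\frac12\int_0^sw\Big)$$

is the transform of a real decaying function $n$ with $\int n=1$. It need not be positive. However,

$$\int n(z)e^{-\delta|b-z|}\,dz\ \ge\ e^{-\delta|b|}\Big(1-\int|n(z)|\,(e^{\delta|z|}-1)\,dz\Big),$$

and the right side is positive for small δ.

So $n*\frac\delta2e^{-\delta|\cdot|}$ is a probability density with an exponential moment. The odd part of its cumulant generating function is $\frac12\int_0^sw$, so its function (2) is $w$. Apply 2 ⇒ 3 of Theorem 3.3, which preserves the odd cumulants. ∎

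### B.5 Lemma 3.5

*Proof.* Normalize the polynomial as $p(z)=z^d+p_1z^{d-1}+\cdots$. By (6),

$$\hat\sigma(s)\,p^\nu(s,v)=\hat\sigma(s)\big[N(s)v^d+(p_1N(s)-dN'(s))v^{d-1}+\cdots\big]$$

is odd. If $d\ge1$, the first two coefficients have opposite parities in $s$, so $p_1-dN'/N$ is odd. Then $M'/M$ is constant, contrary to skewness. Hence $d=0$ and $N\hat\sigma$ is odd. ∎

### B.6 Theorem 3.6

*Proof.* For symmetric ν, Theorem 3.2 places every symmetric kernel in the span of $k^{\sigma_{\rm e}\sigma_{\rm e}}$ and $k^{\sigma_{\rm o}\sigma_{\rm o}}$.

Let ν be skew, and let $(\sigma,\rho_1)$ and $(\sigma,\rho_2)$ be compatible independent pairs. By (8),

$$N\hat\sigma=E_1\ell_1(r)=E_2\ell_2(r)$$

for nonzero affine functions $\ell_1,\ell_2$. Suppose that these are not proportional. Since $\ell_1(r)/\ell_2(r)$ is even or odd, we get $r(-s)=\Psi(r(s))$ for a Möbius map Ψ. The difference quotient of a Möbius map is a product of functions of its two arguments. Then (9) contradicts (F).

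Hence $E_1$ and $E_2$ are proportional, and the two spans in (8) agree. The compatible partners therefore have dimension at most two modulo polynomials. By Lemma 3.5, a compatible polynomial is constant. Its kernel is symmetric and depends only on $x$, so it is constant too. This proves the upper bound.

Finally, suppose that $k^{\sigma\tau}$ is constant for a non-polynomial τ. Apply Lemma 3.1 to $(\sigma,\tau)$ together with a pair of constants, and take transforms. Then $N(s+t)\hat\sigma(s)\hat\tau(t)$ is odd, which contradicts (F). So an independent pair gives two kernels that are linearly independent modulo constants. ∎

### B.7 Theorems 4.1 and 4.2

For a rectifier, $\sigma_{\rm e}$ and $\sigma_{\rm o}$ are both nonzero. The symmetric case of Theorem 4.1 therefore follows from Theorem 3.2.

From now on let ν be skew and let the pair be compatible. In both theorems $\hat\sigma$ is nonzero and is even or odd. Since $N(0)=1$ and $N$ is not even, Lemma 3.5 shows that no nonzero polynomial is compatible with σ. So if $J=\hat\rho/\hat\sigma$ is constant, then ρ is a multiple of σ.

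Suppose that $J$ is not constant. Condition (7) reads

$$M(s+t)\,[J(s)-J(t)]=J(-t)-J(-s). \tag{16}$$

Dividing by $s-t$ and letting $t\to s$ shows that $N(2s)J'(s)$ is even. Applying $\partial_s\partial_t$ to (16), and setting $s=z+h$ and $t=z-h$, gives

$$\frac{J'(z+h)-J'(z-h)}{J(z+h)-J(z-h)}=-\frac{M''}{M'}(2z).$$

The right side does not depend on $h$. The coefficient of $h^2$ therefore gives $J''''J'=J'''J''$. Hence $J'''=\eta^2J'$ for a real constant $\eta^2$.

The function $J'$ is not odd, because $N(2s)J'(s)$ is even and $N(0)=1$. Thus, for real $\alpha,\theta$ and $\alpha'\ne0$,

$$J(s)=\alpha+\alpha'\Big(-\frac{\sinh\eta s}\eta+2\theta\,\frac{\cosh\eta s-1}{\eta^2}\Big). \tag{17}$$

The evenness of $N(2s)J'(s)$ is exactly (15).

*Proof of Theorem 4.1.* Let $v\to+\infty$ in (6). Since $\sigma_-=0$, we obtain an identity of polynomials in $v$:

$$\hat\sigma(s)(\rho_+)^\nu(s,v)-\hat\rho(s)(\sigma_+)^\nu(s,v)=-\hat\sigma(-s)(\rho_-)^\nu(-s,-v).$$

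Let $d$ be the largest degree of $\sigma_+,\rho_+,\rho_-$, and let $p,q_+,q_-$ be their coefficients of degree $d$. Then

$$\big(q_+-pJ(s)\big)M(s)=\pm q_- .$$

If $p=0$, then $M$ is constant, which is impossible. So $p\ne0$, and $q_-\neq0$ because $J$ is not constant.

By (17), $M(-s)=1/M(s)$ now extends to an entire function of exponential type. It has no zeros, since $M(s)M(-s)=1$. Hadamard's factorization theorem makes it an exponential, contrary to (F). Hence $J$ is constant. ∎

*Proof of Theorem 4.2.* We first show that (15) makes $\rho=\rho_{\eta,\theta}$ compatible with σ. Its ratio $J$ is (17) with $\alpha=0$ and $\alpha'=1$; for imaginary η this follows by a contour shift. The identity

$$J(s)-J(t)=\frac2\eta\,\sinh\frac{\eta(s-t)}2\;J'\Big(\frac{s+t}2\Big)$$

and (15) show that $N(s+t)[J(s)-J(t)]$ is odd. This is (7), which suffices for the Gaussian because the pair is decaying.

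For tanh, let $U(u,v)=T(u,v)+T(-u,-v)$. Since σ′ and ρ′ are decaying, (7) gives $\partial_u\partial_vU=0$. As $U$ vanishes on the diagonal, $U(u,v)=g(u)-g(v)$ for some $g$. Moreover,

$$\lim_{v\to+\infty}U(u,v)=(\nu*\rho)(-u)-(\nu*\rho)(u).$$

Setting $t=0$ above shows that $NJ$ is odd. So $N\hat\rho=NJ\hat\sigma$ is even, and the limit is zero. Hence $g$ is constant and $U=0$.

Conversely, let ρ be compatible and not a multiple of σ. We have already derived (15) and (17). For tanh and $\eta=it$ with $t>0$,

$$|\hat\rho(i\zeta)|\ \ge\ |\operatorname{Im}J(i\zeta)|\,|\hat\sigma(i\zeta)|=\frac{\pi|\alpha'|}{t}\cdot\frac{\sinh t\zeta}{\sinh(\pi\zeta/2)}\qquad(\zeta>0).$$

The left side tends to zero, so $t<\pi/2$. For either activation, $\rho-\alpha\sigma-\alpha'\rho_{\eta,\theta}$ is now a polynomial compatible with σ, and therefore it vanishes. ∎

## References

Braden, H. W. and Buchstaber, V. M. (1997). The general analytic solution of a functional equation of addition type. *SIAM Journal on Mathematical Analysis*, 28(4):903–923.

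Bruschi, M. and Calogero, F. (1990). General analytic solution of certain functional equations of addition type. *SIAM Journal on Mathematical Analysis*, 21(4):1019–1030.

Candès, E. J. (1998). *Ridgelets: theory and applications*. PhD thesis, Stanford University.

Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NIPS*.

Eilers, L., Memmesheimer, R.-M., and Goedeke, S. (2024). A generalized neural tangent kernel for surrogate gradient learning. In *NeurIPS*.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9(6):947–956.

Schellekens, V. and Jacques, L. (2022). Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. *Information and Inference*, 11(1).

Sonoda, S., Ishikawa, I., and Ikeda, M. (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. In *AISTATS*. arXiv:2007.03441.

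Sonoda, S., Ishikawa, I., Ikeda, M., Hagihara, K., Sawano, Y., Matsubara, T., and Murata, N. (2018). Integral representation of shallow neural network that attains the global minimum. arXiv:1805.07517, version of October 2018. Cited as [S18].

Sonoda, S. and Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 43(2):233–268.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th edition. Cambridge University Press.
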